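# The Price of Caution: Exact Iteration Complexity of the CLion Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cautious Lion (CLion) optimizer takes a Lion step when all nonzero entries of its gradient estimator have magnitude at least $\nu$, and a momentum SGD step otherwise. In fixed dimension, either step alone finds an $\epsilon$-stationary point of a smooth stochastic objective in $O(\epsilon^{-4})$ iterations. We ask how much it costs to switch between them. We determine the iteration complexity of CLion up to absolute constants, jointly in $\epsilon$, the threshold $\nu$ and the dimension $d\ge3$. The complexity is optimized over all constant tunings with $\eta\le1-\beta_2$ and no weight decay. For small thresholds it is $\Theta(d^2\epsilon^{-8})$, the product of the standard guarantees for the two branches. It is $O(\epsilon^{-4})$ if and only if $\nu^3\gtrsim\epsilon^2\log(1/\epsilon)$. The slowdown arises because the threshold test can select sign steps that go uphill, which the other branch must then undo. We also prove that a separate learning rate for the sign step restores the $O(\sqrt d/T^{1/4})$ rate under the $\ell_1$-norm, for every threshold.

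## 1 Introduction

Momentum methods are the main tools for training large models. Momentum SGD (SGDM) moves along an average of past gradients, and finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations (Liu et al., 2020). This is optimal among dimension-free guarantees under smoothness and bounded variance (Arjevani et al., 2023). Lion (Chen et al., 2023) moves along the sign of such an average. Dong et al. (2024) and Jiang and Zhang (2025) proved an $O(\sqrt d/T^{1/4})$ rate for Lion under the $\ell_1$-norm. Tao et al. (2026) gave matching upper and lower bounds for the related SignSGD.

Several optimizers combine two update rules. Keskar and Socher (2017) switch once from Adam to SGD. Bolatov et al. (2026) alternate Lion and Muon steps with a fixed period, and retain the $O(\epsilon^{-4})$ complexity under bounded variance. Huang, Zhang and Chen (2026) proposed CLion, which chooses between Lion and SGDM at each iteration by testing the smallest nonzero entry of the gradient estimator. It is different from the masking method of Liang et al. (2024), which has a similar name.

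The test was introduced to improve generalization, and Theorem 3 of Huang et al. states that it preserves the convergence rate of Lion. That statement does not hold (see Remark 2). One might expect a better tuning to recover the rate, since both branches are fast. We therefore ask: *with the best tuning, how many iterations does the threshold cost?* Table 1 gives the answer.

**Table 1.** Iterations needed to bring the average expected $\ell_2$-norm of the gradient below $\epsilon$.

| Algorithm | Threshold | Complexity | Reference |
|---|---|---|---|
| SGDM | | $O(\epsilon^{-4})$ | Liu et al. (2020) |
| Lion | | $O(d^2\epsilon^{-4})$ | Jiang and Zhang (2025) |
| CLion | $0<\nu\le\epsilon^2/d$ | $\Theta(d^2\epsilon^{-8})$ | Theorems 1, 2 |
| CLion | $\epsilon^2/d\le\nu\le\epsilon^2$ | $\Theta(\nu^{-2}\epsilon^{-4})$ | Theorems 1, 2 |
| CLion | $\epsilon^2\le\nu\le1$ | $\Theta\big(\epsilon^{-4}+\nu^{-3}\epsilon^{-2}\log\frac{e\nu}{\epsilon^2}\big)$ | Theorems 1, 2 |
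| Rescaled CLion | any | $O(d^2\epsilon^{-4})$ | Theorem 3 |

Our proofs use several earlier ideas. Switching between stable systems is a classical source of instability (Liberzon and Morse, 1999), and nonlinear updates can turn unbiased noise into a harmful drift (Reddi et al., 2018; Karimireddy et al., 2019). Cartis et al. (2010) and Drori and Shamir (2020) build hard objectives around a prescribed trajectory. Our upper bounds use the auxiliary sequence of SGDM analyses (e.g., Liu et al., 2020) and the momentum error decomposition of Cutkosky and Mehta (2020).

### Contributions

1) We prove a convergence bound for CLion at every threshold $\nu\in(0,1]$. It is dimension-free once $\nu\ge\epsilon^2/d$.

2) We prove a matching lower bound, including the dimension factor and the logarithm. It allows arbitrary, unequal momentum parameters. To our knowledge, it is the first lower bound for CLion.

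3) We prove that rescaling the sign step restores the rate of Lion, whatever test is used for switching.

## Notations

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms, and $w^{(j)}$ for the $j$-th entry of $w$. The sign acts entrywise, with $\mathrm{sign}(0)=0$. The variables $\zeta,\zeta_0,\zeta_1,\dots$ are independent uniform signs. All constants hidden in $O,\Omega,\Theta,\lesssim,\gtrsim$ are absolute.

## 2 Preliminaries

### 2.1 Problem

We minimize $F(w)=\mathbb E_{\xi\sim\mathcal D}[f(w;\xi)]$ over $\mathbb R^d$, starting from $w_0=0$.

**Assumption 1 (Smoothness).** Each $\nabla f(\cdot;\xi)$ is $1$-Lipschitz.

**Assumption 2 (Lipschitzness).** $\|\nabla f(w;\xi)\|\le1$ for all $w$ and $\xi$.

**Assumption 3 (Initial Gap).** $F(0)-\inf F\le1$.

Let $\mathcal P_d$ be the class of such problems. Their stochastic gradients are unbiased and have variance at most $1$. These are the conditions of Huang et al. with the constants set to one.

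### 2.2 Definition of Iteration Complexity

A tuning $(\eta,\beta_1,\beta_2,\lambda)$ of CLion (Algorithm 1) is *standard* if
$$\lambda=0,\qquad \beta_1,\beta_2\in(0,1),\qquad 0<\eta\le1-\beta_2.$$
It is *$\epsilon$-accurate at horizon $T$* if
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|\le\epsilon\quad\text{for every problem in }\mathcal P_d.$$

**Definition 1.** $T^*(\epsilon,\nu,d)$ is the smallest horizon at which some standard tuning is $\epsilon$-accurate.

We set $\lambda=0$ because weight decay changes the stationary points. The condition $\eta\le1-\beta_2$ holds in all CLion experiments of Huang et al., and in their convergence theorem for large $T$.

Some such condition is needed to exclude tunings that simply disable the sign step. If $1-\beta_1=\nu/2$ and $1-\beta_2<\nu/(2T)$, the gradient estimator always has norm below $\nu$. As $\beta_2\to1$, the method then becomes plain SGD with learning rate $\eta\nu/2$.

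## 3 Cautious Lion Optimizer

**Algorithm 1.** CLion ($\vartheta=1$) and Rescaled CLion ($0<\vartheta<1$).

Set $w_0=m_0=0$. For $t=1,\dots,T$:

1. Draw a fresh $\xi_t\sim\mathcal D$ and set $g_t=\nabla f(w_{t-1};\xi_t)$.
2. Set $c_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
3. If every nonzero entry of $c_t$ has magnitude at least $\nu$, set $h_t=\vartheta\,\mathrm{sign}(c_t)$. Otherwise set $h_t=c_t$.
4. Set $w_t=w_{t-1}-\eta(h_t+\lambda w_{t-1})$ and $m_t=\beta_2m_{t-1}+(1-\beta_2)g_t$.

We call a step *open* if it uses the sign, and *closed* otherwise. We take $\vartheta=1$ except in Theorem 3.

Write $\alpha=1-\beta_1$ and $\gamma=1-\beta_2$. Then
$$c_t=\alpha g_t+\beta_1\gamma\sum_{j=1}^{t-1}\beta_2^{j-1}g_{t-j}.\tag{1}$$
We call (1) the *filter*. Its weights are positive and sum to $W_t=1-\beta_1\beta_2^{t-1}$. Since $m_r-m_{r-1}=\gamma(g_r-m_{r-1})$, we also have
$$\sum_{r=t+1}^{t'}c_r=\sum_{r=t+1}^{t'}g_r-\frac{\beta_1}{\gamma}(m_{t'}-m_t).\tag{2}$$

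## 4 Complexity Analysis

Define
$$\ell(a)=\log\frac{e\max(a,\epsilon^2)}{\epsilon^2},\qquad \Gamma(a)=\frac{a\max(a,\epsilon^2)}{\ell(a)},\qquad a_0=\max\Big(\nu,\frac{\epsilon^2}d\Big),\qquad M=\frac1{\epsilon^2a_0\Gamma(a_0)}.$$
We show that $T^*=\Theta(\epsilon^{-4}+M)$, which gives the three CLion rows of Table 1.

### 4.1 Upper Bound for CLion Optimizer

**Theorem 1.** Let $0<\nu\le a\le1$, $\beta_1=\beta_2=1-\gamma\in(0,1)$, $\lambda=0$ and $0<\eta\le a\gamma/16$. On every problem in $\mathcal P_d$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac5{\eta T}+8\eta+4d(a-\nu)+\frac{4V}a,\tag{3}$$
where $V=\min\{\gamma,\ (a^2/8+16\gamma)e^{-a^2/(128\gamma)}\}$. Consequently, $T^*(\epsilon,\nu,d)=O(\epsilon^{-4}+M)$ for $\epsilon\le1$.

The proof is in Appendix A.

**Remark 1.** We treat CLion as SGDM plus a correction on open steps. The threshold gives this correction a margin, which absorbs the lag of the momentum. When $a=\nu$, noise harms the correction only if it exceeds $\nu/4$. This is the origin of the logarithm.

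### 4.2 Lower Bound for CLion Optimizer

Here $\epsilon_0>0$ is a sufficiently small absolute constant. Full proofs of the two lemmas are in Appendix B.

**Lemma 1.** Let $d\ge2$ and $\nu>0$.

(i) Let $\beta_1,\beta_2\in(0,1)$, $\lambda\in[0,1/\eta]$, $\epsilon\le1/10$ and $\eta T\le1/(10\epsilon^2)$. Then some noiseless problem in $\mathcal P_d$ has $\|\nabla F(w_t)\|\ge2\epsilon$ for all $t\le T$.

(ii) If $\epsilon\le\epsilon_0$ and a standard tuning is $\epsilon$-accurate at some horizon, then $\eta=O(\epsilon^2)$.

**Remark 2.** By part (i), any learning rate $\eta=O(T^{-3/4})$ leaves a gradient of size $\Omega(T^{-1/8})$, for every $\nu>0$. This contradicts Theorem 3 of Huang et al. Their proof uses $\nu_0\|c_t\|_1\le\|c_t\|^2$ on closed steps, with $\nu_0$ of order $1/\sqrt d$. That inequality fails whenever $0<\|c_t\|<\nu_0$.

The main difficulty is to rule out larger learning rates.

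**Lemma 2.** Let $d\ge3$, $\epsilon\le\epsilon_0$ and $0<\nu\le\sqrt\epsilon$. If a standard tuning is $\epsilon$-accurate at some horizon, then $\eta=O(a_0\Gamma(a_0))$.

*Proof sketch.* Take $d=3$ and $\nu\ll\epsilon^2$. An open step in the wrong direction on a slope $s$ raises the loss by $\eta s$. A closed step on a slope $\epsilon$ lowers it by only $\eta\epsilon^2$. We make CLion climb a slope of order $\epsilon^2$ during the first half of the run. It then spends the second half descending a slope of order $\epsilon$ with closed steps.

The climb is possible whenever the momentum cannot resolve a gradient of size $\epsilon^2$. One construction exploits its noise, and another exploits its lag. Avoiding both requires $\sqrt\gamma\lesssim\epsilon^2$ and $\eta/\gamma\lesssim\epsilon^2$, so $\eta\lesssim\epsilon^6$. In higher dimension we spread the slope over many coordinates.

**Theorem 2.** For $d\ge3$, $0<\nu\le1$ and $\epsilon\le\epsilon_0$,
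$$T^*(\epsilon,\nu,d)=\Omega(\epsilon^{-4}+M).$$

*Proof.* Suppose a standard tuning is $\epsilon$-accurate at horizon $T$. Lemma 1 gives $T>1/(10\eta\epsilon^2)=\Omega(\epsilon^{-4})$. If $\nu\le\sqrt\epsilon$, Lemma 2 also gives $1/(10\eta\epsilon^2)=\Omega(M)$. If $\nu>\sqrt\epsilon$, then $M\le\epsilon^{-7/2}\log(e/\epsilon^2)=O(\epsilon^{-4})$. ∎

**Remark 3.** Theorems 1 and 2 show that $T^*=O(\epsilon^{-4})$ exactly when $\nu^3\gtrsim\epsilon^2\log(1/\epsilon)$. They also show that CLion with a tiny threshold does not inherit the guarantee of Lion. At $\nu=0$ the method is Lion, with complexity $O(d^2\epsilon^{-4})$. At every $\nu\in(0,\epsilon^2/d]$ the complexity is $\Theta(d^2\epsilon^{-8})$.

## 5 Convergence Analysis of Rescaled CLion

The lower bound exploits the different lengths of open and closed steps. Shortening the open steps removes this imbalance.

**Theorem 3.** Let $T\ge2$, $\gamma=T^{-1/2}$, $\beta_1=\beta_2=1-\gamma$, $\eta=\gamma/4$, $\lambda=0$ and $\vartheta=\sqrt{\gamma/d}$. For every $\nu\ge0$ and every problem in $\mathcal P_d$,
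$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|_1\le\frac{25\sqrt d}{T^{1/4}}.$$
The same holds if the test at step $t$ is replaced by any rule depending on $\xi_1,\dots,\xi_t$.

The proof is in Appendix C.

**Remark 4.** The two learning rates are $\eta=T^{-1/2}/4$ and $\eta\vartheta=d^{-1/2}T^{-3/4}/4$. These are the usual orders for SGDM and for Lion, respectively.

## 6 Conclusions

We determined the iteration complexity of CLion under standard tunings. It ranges from $\epsilon^{-4}$ to $d^2\epsilon^{-8}$ as the threshold decreases, and a second learning rate restores the guarantee of Lion. These are worst-case results. The hard problems depend on the tuning, and they use the fact that the test ignores zero entries. We did not optimize constants or treat learning-rate schedules.

## Appendix A. Upper Bound for CLion Optimizer

Here $\lambda=0$ and $\beta_1=\beta_2=\beta=1-\gamma$, so $c_t=m_t$ and $\|c_t\|\le1$. Put
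$$G_t=\nabla F(w_{t-1}),\qquad Z_t=\gamma\sum_{r\le t}\beta^{t-r}(g_r-G_r),\qquad B_t=\sum_{r<t}\beta^{t-r}(G_r-G_{r+1}).$$
Summation by parts and smoothness give
$$c_t=G_t+Z_t+B_t-\beta^tG_1,\qquad \|B_t\|\le\eta\sum_{r<t}\beta^{t-r}\|h_r\|.\tag{4}$$
We will use Young's inequality in the following form: convolution with $(\beta^j)_{j\ge0}$ has norm at most $1/\gamma$ on $\ell_2$.

The vector $Z_t$ is a sum of martingale differences, so $\mathbb EZ_t=0$ and $\mathbb E\|Z_t\|^2\le\gamma^2/(1-\beta^2)\le\gamma$. By Theorem 3.5 of Pinelis (1994), a sum $Y$ of Hilbert-space martingale differences with norms bounded by constants $b_j$ satisfies $\mathbb P(\|Y\|\ge r)\le2\exp(-r^2/(2\sum_j b_j^2))$. For $Z_t$ we have $\sum_j b_j^2\le4\gamma$. Integrating this tail gives
$$\mathbb E\big[\|Z_t\|^2\mathbf 1\{\|Z_t\|>a/4\}\big]\le V.\tag{5}$$

**Proof of Theorem 1.** Let $u_t=h_t-c_t$. If $u_t^{(j)}\ne0$, then $|c_t^{(j)}|\ge\nu$, the two entries have the same sign, and $|u_t^{(j)}|\le1$. Hence
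$$\max(\|u_t\|,\|u_t\|^2)\le\|u_t\|_1,\qquad \langle c_t,u_t\rangle\ge\nu\|u_t\|_1\ge a\|u_t\|_1-d(a-\nu).\tag{6}$$

Put $\varrho=\eta/\gamma\le a/16$ and $v_t=w_t-\varrho\beta m_t$. By (2), $v_t=v_{t-1}-\eta(g_t+u_t)$, and $v_0=0$. Smoothness and Assumption 3 give
$$\sum_{t=1}^T\langle\nabla F(v_{t-1}),g_t\rangle+\sum_{t=1}^T\big(\langle\nabla F(v_{t-1}),u_t\rangle-\eta\|u_t\|_1\big)\le\frac1\eta+\eta T.\tag{7}$$

*The first sum.* Let $S=\sum_{t=1}^T\mathbb E\|G_t\|^2$. Since $\|\nabla F(v_{t-1})-G_t\|\le\varrho\|m_{t-1}\|$,
$$\mathbb E\langle\nabla F(v_{t-1}),g_t\rangle=\mathbb E\langle\nabla F(v_{t-1}),G_t\rangle\ge\tfrac12\mathbb E\|G_t\|^2-\tfrac12\varrho^2\mathbb E\|m_{t-1}\|^2.$$
From $m_t=\gamma\sum_{r\le t}\beta^{t-r}G_r+Z_t$ we get $\sum_t\mathbb E\|m_{t-1}\|^2\le2S+2\gamma T$. Thus the first sum has expectation at least $S/4-\eta T$.

*The second sum.* By (4),
$$\|\nabla F(v_{t-1})-c_t\|\le\varrho+\|B_t\|+\|Z_t\|+\beta^t.$$
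Using $\|h_r\|\le1+\|u_r\|$, Young's inequality and (6), we obtain
$$\sum_t(\varrho+\|B_t\|)\|u_t\|\le3\varrho\sum_t\|u_t\|_1.$$
The inequality $xy\le ay^2/4+x^2/a$ and (6) give
$$\|Z_t\|\|u_t\|\le\frac a4\|u_t\|_1+\frac{\|Z_t\|^2}a\mathbf 1\{\|Z_t\|>a/4\},\qquad \beta^t\|u_t\|\le\frac a4\|u_t\|_1+\frac{\beta^{2t}}a.$$
Since $3\varrho+\eta+a/2\le a$, the margin in (6) absorbs all multiples of $\|u_t\|_1$. By (5), the second sum has expectation at least
$$-Td(a-\nu)-\frac{TV}a-\frac1{a\gamma}.$$
Substituting both estimates into (7) and using $1/(a\gamma)\le1/(16\eta)$ proves (3).

Now take
$$a=a_0,\qquad \gamma=\frac{\Gamma(a)}{128},\qquad \eta=\min\Big(\epsilon^2,\frac{a\gamma}{16}\Big),\qquad T=\Big\lceil\frac1{\eta\epsilon^2}\Big\rceil.$$
This tuning is standard, $T=O(\epsilon^{-4}+M)$, and $d(a-\nu)\le\epsilon^2$. If $a\le\epsilon^2$, then $V\le\gamma\le a\epsilon^2$. Otherwise $V\le a^2e^{-\ell(a)}/4\le a\epsilon^2$.

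The right side of (3) is therefore at most $21\epsilon^2$, and the tuning is $5\epsilon$-accurate by Jensen's inequality. Replacing $\epsilon$ by $\epsilon/5$ changes $M$ by a bounded factor. ∎

## Appendix B. Lower Bound for CLion Optimizer

### B.1 A floor for the loss

Let $\Phi$ be the $C^1$ function with $\Phi(u)=u$ for $u\ge-1/2$, with $\Phi'=0$ on $(-\infty,-1]$, and with $\Phi'$ linear in between. Then $\Phi\ge-3/4$ and $\Phi'$ is $2$-Lipschitz.

Suppose $U(0)=0$, $\|\nabla U\|\le1/4$, $\nabla U$ is $3/4$-Lipschitz, and $\|v\|\le1/2$. Then
$$f(w;\zeta)=\Phi(U(w))+\zeta\langle v,w\rangle\tag{8}$$
belongs to $\mathcal P_d$. To analyze a run on (8), we may drop $\Phi$ and verify afterwards that $U(w_t)\ge-1/2$ for all $t\le T$.

Our losses can also be made nonnegative. Replace the linear form in the noise term by a bounded function of it that agrees with it on the region reachable in $T$ steps, has slope at most $1$, and has very small curvature. Then add a constant.

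### B.2 Proof of Lemma 1

Write $x=w^{(1)}$, $y=w^{(2)}$ and $\delta=\min(\epsilon,\nu)/2$. In both problems below, the $y$-entry of $g_t$ lies in $[0,\delta]$ and equals $\delta$ at $t=1$. By (1), the $y$-entry of $c_t$ lies in $(0,\delta]$. So every step is closed.

(i) Take $f=\Phi(U)$ with $U=2\epsilon x+\delta y$. Then $U(w_t)\ge(1-\eta\lambda)U(w_{t-1})-5\eta\epsilon^2$. Hence $U(w_t)\ge-5\eta\epsilon^2t\ge-1/2$, and $\|\nabla F(w_t)\|\ge2\epsilon$, for all $t\le T$.

(ii) Take $f=H(x)+\sigma\zeta x+\Phi(\delta y)$, where $\sigma=1/28$, $H(0)=0$ and $H'(x)=\frac12\mathrm{sign}(x)\min(|x|,1)$. This problem is in $\mathcal P_d$, so accuracy gives $\sum_{t<T}\mathbb E|H'(x_t)|\le\epsilon T$.

Let $n=\lceil27/\eta\rceil$. Then $\eta n\le28$, and $n\le T/2$ by (i). Writing $m_t$ for the $x$-entry of the momentum, (2) gives
$$\sigma\eta\sum_{r=t+1}^{t+n}\zeta_r=x_t-x_{t+n}-\eta\sum_{r=t}^{t+n-1}H'(x_r)+\frac{\eta\beta_1}\gamma(m_{t+n}-m_t).$$
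The left side has magnitude at most $1$. By Hölder's inequality and the fourth moment bound $3n^2$, its expected magnitude is at least $\sigma\eta\sqrt{n/3}\ge3\sigma\sqrt\eta$. Also,
$$\mathbb E|m_t|\le\gamma\sum_{r\le t}\beta_2^{t-r}\,\mathbb E|H'(x_{r-1})|+\sigma\sqrt\gamma.$$
Apply the subadditive function $\min(|\cdot|,1)$ to the identity, take expectations, and average over $0\le t<T-n$. Since $\eta\le\gamma$, we obtain
$$3\sigma\sqrt\eta\le8\epsilon+56\epsilon+(4\epsilon+2\sigma\sqrt\eta).$$
Thus $\sqrt\eta\le68\epsilon/\sigma$. ∎

### B.3 Proof of Lemma 2: choice of scales

Let $K=10^{10}$. Suppose that a standard tuning is $\epsilon$-accurate at horizon $T$ and that $\eta\ge K^4a_0\Gamma(a_0)$. We derive a contradiction.

All asymptotic statements refer to $\epsilon\to0$, uniformly in $d,\nu,T$ and the tuning. By Lemma 1,
$$\eta T>\frac1{10\epsilon^2},\qquad\eta=O(\epsilon^2).\tag{9}$$

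Set $a=a_0$ if $a_0\ge\epsilon^2$, and $a=\min\{\epsilon^2,\sqrt\eta/(K^2\epsilon)\}$ otherwise. Then $a_0\le a\le\sqrt\epsilon$, and
$$\eta\ge K^4a\Gamma(a),\quad\text{with equality if }a<\epsilon^2.\tag{10}$$
Put $A=\max(a,\epsilon^2)$, $\ell=\ell(a)$, and
$$k=\max\Big\{1,\Big\lfloor\frac{\epsilon^2}{3a}\Big\rfloor\Big\},\qquad\kappa=\sqrt k,\qquad s=Ka\kappa,\qquad b=\max(s,8\epsilon),\qquad q=\frac{e^{-\ell/4}}{25}.$$
The iterates will climb a slope of order $s$ and descend a slope $b$.

We have $k\le d-2$ and $A/6\le ka\le A$. It follows that
$$s/\kappa\ge K\nu,\qquad s^2\le K^2\ell\,\Gamma(a),\qquad b=O(\sqrt\epsilon),\qquad\eta\kappa\le1.\tag{11}$$
The last inequality is clear if $k=1$. If $k>1$, then $a<\epsilon^2$ and $\eta\kappa=K^3\epsilon^2as=o(1)$.

Since $e^\ell=eA/\epsilon^2\le e\epsilon^{-3/2}$, we have $q=\Omega(\epsilon^{3/8})$. Moreover, $q\kappa s\ge qKA/6\ge K\epsilon^2/200$. Treating $b=8\epsilon$ and $b=s$ separately, we conclude that
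$$b/q=O(\epsilon^{1/8}),\qquad q\kappa s\ge360\,b^2.\tag{12}$$

Both constructions use the orthonormal coordinates
$$x=\kappa^{-1}\sum_{j\le k}w^{(j)},\qquad y=w^{(k+1)},\qquad z=w^{(k+2)}.$$
Superscripts $x,y,z$ denote the corresponding components. The first $k$ entries of $c_t$ all equal $c_t^x/\kappa$, and the entries beyond $k+2$ vanish. Thus a closed step changes $x$ by $-\eta c_t^x$, and an open step changes it by $-\eta\kappa\,\mathrm{sign}(c^x_t)$.

Fix a smooth compactly supported function $\rho$ with $\rho(u)=u$ on $[-1,1]$, and let $C_1=5\cdot10^5$. The next two sections cover all momentum parameters.

### B.4 Climbing by lag

**Case 1: $\alpha<1/16$ and $\gamma<C_1s^2/\ell$.** The problem in this case is noiseless. Put
$$n=\lceil8s/(\eta\kappa)\rceil,\qquad n_0=\lceil1/\gamma\rceil,\qquad n_1=\lceil2b/(\eta\kappa)\rceil.$$
Each of $\eta\kappa n$, $\eta n_0$ and $\eta\kappa n_1$ is at most $2$. So $n,n_0,n_1=o(T)$ by (9). By (10) and (11), $\gamma\le C_1\eta/(K^2a)$. Since also $\gamma=o(1)$,
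$$\gamma n\le\gamma+8C_1/K\le1/512.\tag{13}$$

*The schedule.* We prescribe the type of each step and the value $p_t=-g_t^x$ in four phases.

1. Take $n_0$ closed steps with $p_t=s$.
2. Repeat the following cycle $\lfloor T/(32n)\rfloor$ times. Take $2n$ open steps with values $s-4s\min(i,2n-i)/n$, for $i=0,\dots,2n-1$. Then take $6n$ closed steps with value $s$.
3. Take $n_1$ open steps with values $s+i(b-s)/n_1$, for $i=0,\dots,n_1-1$.
4. Take closed steps with value $b$ through time $T$, and set $p_{T+1}=b$.

Phase 4 contains at least $T/2$ steps. In each cycle the open values sum to $-2ns$, while the mean over all $8n$ steps is $s/2$.

*The momentum keeps its direction.* Let $\bar m_t$ and $\bar c_t$ be the momentum and estimator computed from the inputs $p_t$. Then $\bar m_{n_0}\ge s/2$. During phase 2,
$$\bar m_t-\frac s2=\beta_2^{t-n_0}\Big(\bar m_{n_0}-\frac s2\Big)+\gamma\sum_{r=n_0+1}^t\beta_2^{t-r}\Big(p_r-\frac s2\Big).$$
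Full periods cancel, so the sum of $p_r-s/2$ over any interval in this phase has magnitude at most $32ns$. By Abel summation, the same bound holds for the weighted sum above.

Hence (13) gives $\bar m_t\ge7s/16$. This persists in phases 3 and 4, where $p_t\ge s$. Since $p_t\ge-3s$,
$$\bar c_t\ge\frac{15}{16}\cdot\frac{7s}{16}-\frac{3s}{16}>\frac s5\qquad(t>n_0).\tag{14}$$
In phase 1 we also have $\bar c_t>0$.

*The landscape.* Starting from $x_0=0$, define $x_t=x_{t-1}+\eta\kappa$ on open steps and $x_t=x_{t-1}+\eta\bar c_t$ on closed steps. This sequence is strictly increasing. Let $\varphi(0)=0$, and let $\varphi'$ interpolate the values $\varphi'(x_{t-1})=-p_t$ linearly, with constant extension. The value $p_t$ changes only after an open step, and by at most $\eta\kappa/2$. So $\varphi'$ is $1/2$-Lipschitz, and $|\varphi'|\le3b$.

By the trapezoid rule, the open part of a cycle raises $\varphi$ by exactly $2n\eta\kappa s$. The closed part lowers it by at most $6n\eta s^2$. Each cycle therefore gains at least $n\eta\kappa s$. By (12), phase 2 gains at least $\eta\kappa sT/64\ge\eta b^2T$.

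Phases 1, 3 and 4 lose at most $2s^2$, $2b$ and $\eta b^2T$, respectively. Within a cycle, $\varphi$ drops by at most $16s$. Thus $\varphi(x_t)\ge-20b$ for all $t\le T$.

*Realizing the schedule.* The filter (1) is triangular with diagonal $\alpha>0$. Hence there are inputs $e_1,\dots,e_T$ whose filtered sequence equals $1$ on the prescribed closed steps and $0$ on the open ones. Choose a smooth compactly supported $\psi$ with $\psi(x_{t-1})=e_t$ and $\psi'(x_{t-1})=0$ for all $t\le T$. Let
$$U=\varphi(x)+\delta\psi(x)\rho(y),\qquad f=\Phi(U).$$
For sufficiently small $\delta>0$, this has the form (8), the second term of $U$ has magnitude at most $b$, $\delta<\nu$, and $\eta T\delta\le1$.

We check by induction that CLion follows the schedule. If it has done so before step $t$, then $|y|\le1$ so far. Hence $c^x_t=-\bar c_t$, and $c_t^y$ equals $\delta$ on a prescribed closed step and $0$ on a prescribed open step. In the first case the test fails. In the second it passes, because $\bar c_t/\kappa\ge\nu$ by (11) and (14).

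Along this run $U\ge-21b\ge-1/2$, so the floor is never active. The gradient has norm at least $b$ throughout phase 4. Its average is thus at least $b/2\ge4\epsilon$, a contradiction.

### B.5 Climbing by noise

**Case 2: $\alpha\ge1/16$ or $\gamma\ge C_1s^2/\ell$.** Put $\omega=1/272$ if $\alpha\ge1/16$, and $\omega=s$ otherwise. In both cases $\omega\ge s$. Let $n=\lceil\gamma^{-1}\log(1/\omega)\rceil$. Then
$$\beta_2^n\le\omega,\qquad\eta n=O(\log(1/\epsilon)).\tag{15}$$
The second bound follows from $\eta\le\gamma$ if $\omega=1/272$ or $a\ge\epsilon^2$. In the remaining case, $\gamma\ge C_1s^2\ge K^2a\epsilon^2$. Then (10) gives $(\eta/\gamma)\log(1/s)\le K^2a\log(1/a)=o(1)$.

**Lemma 3.** In Case 2, the variable $Y=\alpha\zeta_0+\beta_1\gamma\sum_{j=1}^n\beta_2^{j-1}\zeta_j$ satisfies $\mathbb P(Y\ge17\omega)\ge q$.

*Proof.* If $\alpha\ge1/16=17\omega$, the probability is at least $1/4$ by symmetry.

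Otherwise, let $J=\lceil1/(2\gamma)\rceil\le n$. The coefficients of $\zeta_1,\dots,\zeta_J$ are at least $\gamma/3$. Split these terms into $r=\lceil144(17s)^2/\gamma\rceil\le J$ groups, each of size at least $J/(2r)$. Each group sum has standard deviation at least $\frac16\sqrt{\gamma/r}$.

By the Paley–Zygmund inequality and symmetry, a weighted sum of signs is at least half its standard deviation with probability at least $3/32$. The sum of the remaining terms of $Y$ is nonnegative with probability at least $1/2$. Hence $Y\ge\sqrt{\gamma r}/12\ge17s$ with probability at least
$$\frac12\Big(\frac3{32}\Big)^r\ge\frac3{64}\exp\Big(-\frac{341(17s)^2}\gamma\Big)\ge q.\qquad∎$$

*The problem.* Let $Z_t$ be the filter (1) applied to $\zeta_1,\zeta_2,\dots$, so $|Z_t|\le1$. Put $X=\eta\kappa qT/60$, and make the following choices.

- Let $\varphi(0)=0$, with $\varphi'=s$ on $(-\infty,X]$, $\varphi'=-b$ on $[X+1,\infty)$, and $\varphi'$ linear in between.
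- Let $\chi:\mathbb R\to[0,1]$ be smooth with bounded derivatives, and positive exactly on $(X+4,\infty)$.
- Choose $\mu\in[(1-3\omega)\nu,(1-2\omega)\nu]$ so that $\mu W_t+\nu Z_t/4\neq0$ for all $t\le T$ and all sign sequences. This excludes only finitely many values.

Define
$$U=\varphi(x)+\mu y+\delta\chi(x)\rho(z),\qquad f=\Phi(U)+\tfrac14\zeta(\nu y-x).$$
Take $\delta\in(0,\nu)$ so small that $\eta T\delta\le1$ and that the value, gradient and Hessian of $\delta\chi\rho$ have norm at most $\epsilon$. Then $f$ has the form (8).

We drop $\Phi$, so that $c_t^y=\mu W_t+\nu Z_t/4$ and $|c_t^x|,|m_t^x|\le1/2$. Let $\tau$ be the first time with $x_\tau>X+4$.

*The test selects uphill steps.* For $t\le\min(\tau,T)$ we have $c_t^z=0$, $z_t=0$ and $c_t^x\le s-Z_t/4$. If such a step is open, then $c_t^y\ge\nu$, because $c_t^y\ne0$ and $c_t^y>-\nu$. This forces $Z_t/4\ge2\omega$, so $c_t^x<0$. Thus every open step increases $x$ by $\eta\kappa$.

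Conversely, suppose $n<t\le\min(\tau,T)$ and $Z_t\ge16\omega$. Then
$$c_t^y\ge\nu\big((1-3\omega)(1-\omega)+4\omega\big)\ge\nu,\qquad c_t^x/\kappa\le-3s/\kappa\le-\nu,$$
so the step is open.

*A good event.* Let $N_t$ count the times $r\in(n,t]$ with $Z_r\ge16\omega$. We claim that, with probability at least $1/2$, the following hold for all $t\ge0$:
$$N_t\ge\frac{qt}4-4n,\qquad\Big|\sum_{r=t_0+1}^{t_0+t}\zeta_r\Big|\le\epsilon t+\frac2\epsilon\quad\text{for }t_0\in\{0,\min(\tau,T)\}.\tag{16}$$
We use Ville's inequality: a nonnegative supermartingale starting at $1$ reaches $e^u$ with probability at most $e^{-u}$.

Divide time into blocks of length $2n$. Let $R_j$ count the times $r$ in the second half of block $j$ at which the part of $Z_r$ involving $\zeta_{r-n},\dots,\zeta_r$ is at least $17\omega$. By (15), $Z_r\ge16\omega$ at each such time. The $R_j$ are independent, lie in $[0,n]$, and have mean at least $qn$ by Lemma 3.

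Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp(jq/2-\sum_{i\le j}R_i/n)$ is a supermartingale. So, except with probability $e^{-3}$, we have $\sum_{i\le j}R_i\ge jqn/2-3n$ for all $j$. This implies the first part of (16).

For the second part, apply Ville's inequality to $\exp(\pm2\epsilon\sum_{r=t_0+1}^{t_0+t}\zeta_r-2\epsilon^2t)$ at both stopping times $t_0$. The total failure probability is at most $e^{-3}+4e^{-4}<1/2$. From now on, assume (16).

*The ascent.* Let $t\le\min(\tau,T)$, and let $D_t\ge N_t$ be the number of open steps up to time $t$. An open step increases $x$ by $\eta\kappa\ge-\eta c_t^x+\eta\kappa/2$. By (2), (9), (16) and $\eta\le\gamma$,
$$x_t\ge\frac{\eta\kappa D_t}2-\eta\Big(st+\frac{\epsilon t+2/\epsilon}4+\frac1{2\gamma}\Big)\ge\frac{\eta\kappa D_t}2-2\eta bt-1.$$
Since $t\le(4D_t+16n)/q$, (12) and (15) give $2\eta bt\le\eta\kappa D_t/4+1$. Therefore
$$x_t\ge\frac{\eta\kappa D_t}4-2,\qquad |y_t|\le\eta D_t+2\eta\nu t\le5(x_t+3).\tag{17}$$

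Each step moves $x$ by at most $1$, so $x_t\le X+5$ and $\varphi(x_t)\ge sx_t-10b$. Using $\mu\le s/10$, we obtain
$$U(w_t)\ge sx_t/2-12b\ge-13b.\tag{18}$$

If $\tau>\lfloor T/2\rfloor$, then (16) and (17) give
$$x_{\lfloor T/2\rfloor}\ge\eta\kappa(qT/48-n)-2>X+4,$$
because $\eta qT=\Omega(\epsilon^{-13/8})$ and $\eta n=O(\log(1/\epsilon))$. This contradicts the definition of $\tau$. Hence $\tau\le T/2$. By (12) and (18),
$$U(w_\tau)\ge sX/2-12b\ge3\eta b^2T-12b.$$

*The descent.* We have $g^z_{\tau+1}=\delta\chi(x_\tau)>0$. By induction, $|z_t|\le\eta T\delta\le1$ and $c_t^z\in(0,\delta]$ for $\tau<t\le T$. So all remaining steps are closed.

As long as $x_\tau,\dots,x_{t-1}\ge X+1$, (2) and (16) give
$$|x_t-x_\tau-\eta b(t-\tau)|\le\tfrac54\eta\epsilon(t-\tau)+2.$$
Since $b\ge8\epsilon$, this implies $x_t>X+2$. By induction, the estimate holds through time $T$.

During this period $\varphi$ falls by at most $b(2\eta bT+2)$, and $\mu y$ falls by at most $2\eta\nu^2T\le\eta b^2T$. Hence $U(w_t)\ge-15b$. Together with (18), this shows that the floor is never active.

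On the event (16), we therefore have $\|\nabla F(w_t)\|\ge b-\epsilon\ge7\epsilon$ for $\tau\le t<T$. The average expected gradient norm is at least $\frac12\cdot\frac12\cdot7\epsilon>\epsilon$. This contradiction completes the proof of Lemma 2. ∎

## Appendix C. Convergence Analysis of Rescaled CLion

**Proof of Theorem 3.** We use the notation of Appendix A. The decomposition (4) and the bound $\mathbb E\|Z_t\|^2\le\gamma$ hold for any adapted directions $h_t$.

Let $P_t=\langle c_t,h_t\rangle$. On a closed step, $P_t=\|c_t\|^2=\|h_t\|^2$. On an open step, $P_t=\vartheta\|c_t\|_1$ and $\|h_t\|^2\le\gamma$. In both cases,
$$\|h_t\|^2\le P_t+\gamma,\qquad\|c_t\|_1\le\sqrt d\,\big(\sqrt{P_t}+P_t/\sqrt\gamma\big).\tag{19}$$

Put $E_t=Z_t-\beta^tG_1$, so that $c_t-G_t=E_t+B_t$. Since $\mathbb EZ_t=0$, $1/\gamma=\gamma T$ and $\eta/\gamma=1/4$,
$$\sum_t\mathbb E\|E_t\|^2\le2\gamma T,\qquad\sum_t\|B_t\|^2\le\frac1{16}\sum_t\|h_t\|^2.$$
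Smoothness and Assumption 3 give
$$\sum_tP_t\le\frac1\eta+\sum_t\langle E_t+B_t,h_t\rangle+\frac\eta2\sum_t\|h_t\|^2\le4\gamma T+\sum_t\|E_t\|^2+\frac58\sum_t\|h_t\|^2.$$
With (19), this yields $\sum_t\mathbb EP_t\le18\gamma T$. It follows that $\sum_t\mathbb E\|h_t\|^2\le19\gamma T$ and $\sum_t\mathbb E\|c_t-G_t\|^2\le7\gamma T$.

Finally, $\|G_t\|_1\le\|c_t\|_1+\sqrt d\,\|c_t-G_t\|$. By (19) and Jensen's inequality,
$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|_1\le\sqrt{d\gamma}\,\big(\sqrt{18}+18+\sqrt7\big)\le\frac{25\sqrt d}{T^{1/4}}.\qquad∎$$
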